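# The sharp O(1/t) constant for deterministic corrections of the direct extension of ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** The direct extension of the alternating direction method of multipliers (ADMM) to three blocks may diverge. He and Yuan obtained an $O(1/t)$ rate by keeping its sweep intact and adding a cheap correction. We determine the best leading constant attainable in this way. The correction may be any deterministic rule, with unlimited memory and a varying penalty. The error is the objective gap plus $\rho$ times the constraint violation, and the worst case is taken over all dimensions. For $m$ blocks in a fixed order, and an initial distance at most $R$ in a norm given by an $m\times m$ weight matrix, the minimax error after $t$ sweeps is $(\sqrt\kappa+o(1))R\rho/t$. Here $\kappa$ is the value of a convex program over Gram matrices of order $m+1$. For three equally weighted blocks $\kappa=3/10$: an explicit correction guarantees $\sqrt{3/10}\,R\rho/(t-3/2)$, and none guarantees less than $\sqrt{3/10}\,R\rho/\sqrt{t(t+1)}$. If the same subproblems are solved in the same order with freely chosen inputs, $3/10$ drops to $2/9$. As the number of equally weighted blocks grows, the loss from preserving the ADMM sweep tends to the factor $\sqrt3$, and its advantage over a parallel sweep vanishes.

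**Keywords** Convex programming · Alternating direction method of multipliers · Prediction-correction methods · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 90C22

## 1 Introduction

Models that combine several structural requirements, such as sparsity, low rank and small total variation, often take the form

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

Here $m\ge2$, the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are closed and convex, and the matrices $A_i\in\mathbb R^{\ell\times n_i}$ have full column rank. We assume that a solution exists and denote the optimal value by $\theta^*$. Our main interest is $m=3$.

From $(x_2,\dots,x_m,\lambda)$ and a penalty $\beta>0$, the direct extension of ADMM computes, for $i=1,\dots,m$ in turn,

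$$\tilde x_i=\arg\min_{\xi\in\mathcal X_i}\Big\{\theta_i(\xi)+\frac\beta2\Big\|\sum_{j<i}A_j\tilde x_j+A_i\xi+\sum_{j>i}A_jx_j-b-\frac\lambda\beta\Big\|^2\Big\}.\tag{1.2}$$

We call (1.2) a *direct sweep*. Repeating it with the usual multiplier update can diverge when $m\ge3$ [2]. One remedy is to use the sweep as a predictor and correct its output [7]. He and Yuan [8] made it a design principle that (1.2) be kept unchanged. For three blocks they gave a family of corrections with constant step sizes and proved an ergodic $O(1/t)$ rate.

We ask how far that rate can be improved by changing only the correction, and whether anything is lost by keeping (1.2).

The order $1/t$ is known to be optimal for proximal splitting, by Woodworth and Srebro [17], and for two-block ADMM-type methods, by Li and Lin [10]. These bounds hold up to constant factors and do not distinguish (1.2) from other ways of linking the subproblems. Exact rates of particular splitting algorithms are given in [12, 18]. Exact minimax results are known for smooth minimization [4] and fixed-point problems [13]. The closest result for ADMM is that of Chen, Sun, Yuan, Zhang and Zhao [3], who find the minimax KKT residual among linear-span accelerations of the linearized ADMM mapping. There the underlying iteration is already convergent. We know of no sharp constant for methods built on the multi-block sweep (1.2).

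We prove that the minimax error of such methods is $(\sqrt\kappa+o(1))R\rho/t$ and identify $\kappa$. The methods are deterministic, the block order is fixed, and the dimension is unrestricted. The same argument applies to two other ways of solving one subproblem per block in each round. With equally weighted blocks the values are as follows.

| Round | $\kappa$ for $m=3$ | $\kappa$ for general $m$ |
|---|---|---|
| Gauss–Seidel, free inputs | $2/9$ | $(m^2-1)/(12m)$ |
| Direct sweep, any correction | $3/10$ | $m/4-O(1/m)$ |
| Jacobi, free inputs | $3/4$ | $m/4$ |

On this three-block class, the constant supplied by [8, Theorem 4] exceeds $0.96$ for every correction matrix allowed there (Remark 2). It can be lowered to $\sqrt{3/10}\approx0.548$ and no further. Giving up the direct sweep lowers it to $\sqrt2/3\approx0.471$.

Several tools come from earlier work. The lower bound uses a resisting oracle and a chain of hidden directions [11, 17]. The passage between Gram matrices and algorithms follows the ideas of performance estimation [5, 6]. Linking resolvents by a triangular matrix is standard in frugal splitting [1, 15, 16]. The extrapolation in Section 4 is related to the acceleration in [10] and the dynamic multipliers in [9]. We use it, with different primal and dual coefficients in each block, to change the effective coupling of (1.2).

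Section 2 fixes the model and defines $\kappa$. Section 3 proves the lower bound. Section 4 presents a prototype algorithm, and Section 5 shows that it matches the lower bound. Section 6 computes the constants and specifies the three-block algorithm. Section 7 concludes.

## 2 Preliminaries

### 2.1 The problem class

A *tuple* is a list $y=(y_1,\dots,y_m)$ of vectors in one Euclidean space. Matrices of order $m$ act on tuples blockwise. For $c\in\mathbb R^m$ and a single vector $\nu$, we write

$$cy=(c_iy_i)_i,\qquad c\nu=(c_i\nu)_i,\qquad c^Ty=\sum_ic_iy_i.$$

Products and inequalities in $\mathbb R^m$ are componentwise, and $\mathbf 1=(1,\dots,1)^T$.

Let $W$ be a symmetric positive semidefinite matrix of order $m$ with null space $\mathbb R\mathbf 1$, and let $W^\dagger$ be its pseudoinverse. Put $\|y\|_W^2=\langle y,Wy\rangle$. Then

$$|\langle a,y\rangle|\le\|a\|_{W^\dagger}\|y\|_W\quad\text{whenever }\mathbf 1^Ta=0.\tag{2.1}$$

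Given a starting point $(x_2^0,\dots,x_m^0)$, set $b_i=A_ix_i^0$ for $i\ge2$ and $b_1=b-\sum_{i\ge2}b_i$. Define the tuple $a(x)$ by $a_i(x_i)=A_ix_i-b_i$, so that $\mathbf 1^Ta(x)=Ax-b$.

For $R>0$, let $\mathcal P(W,R)$ consist of all problems (1.1) and starting points, in all dimensions, for which some solution satisfies $\|a(x^*)\|_{W^\dagger}\le R$. The *equally weighted* case is

$$W=\Pi:=I-\tfrac1m\mathbf 1\mathbf 1^T,$$

where the condition reads $\sum_i\|A_ix_i^*-b_i\|^2\le R^2$.

Fix $\rho>0$. For $x\in\mathcal X=\prod_i\mathcal X_i$ the error is

$$E_\rho(x)=\theta(x)-\theta^*+\rho\|Ax-b\|,$$

and $E_\rho=+\infty$ outside $\mathcal X$. This is the gap in [8, Theorem 4], evaluated at a primal solution and maximized over $\|\lambda\|\le\rho$. If (1.1) has a multiplier of norm at most $\rho/2$, then $E_\rho$ bounds both $|\theta(x)-\theta^*|$ and $\frac\rho2\|Ax-b\|$.

For $m=3$ and $A_2=A_3=I$, the metric of [8, Theorem 7] with parameter $\tau\in[0,1]$ corresponds to

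$$\|y\|_{W_\tau}^2=\|y_1-y_2\|^2+(1-\tau)\|y_2-y_3\|^2+\tau\|y_1-y_3\|^2.\tag{2.2}$$

For such problems in $\mathcal P(W_\tau,R)$, with $\lambda^0=0$ and the best $\beta$, the bound of [8] after $t$ sweeps is $R\rho/(\alpha t)$, where $\alpha<1$ is the step size.

### 2.2 Definitions

**Definition 1** A *method* performs $t$ rounds and returns a point $\hat x$. Each of its choices is an arbitrary deterministic function of the matrices $A_i$, the vector $b$, the starting point, $W,R,\rho,t$, and the answers received so far. We consider three classes.

- In class $\mathsf D$, a round is a direct sweep (1.2), whose inputs $(x_2,\dots,x_m,\lambda,\beta)$ are chosen by the method.
- In class $\mathsf G$, a round minimizes $\theta_i(x_i)+\frac{\beta_i}2\|A_ix_i-u_i\|^2$ over $\mathcal X_i$ for $i=1,\dots,m$ in turn. Each pair $(\beta_i,u_i)$, with $\beta_i>0$, may depend on all earlier answers.
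- In class $\mathsf J$, a round is as in $\mathsf G$, but all $m$ pairs are chosen at its start.

For a class $\mathsf S$, let $e_t^{\mathsf S}(W)$ be the infimum over its methods of the supremum of $E_\rho(\hat x)$ over $\mathcal P(W,R)$.

Class $\mathsf D$ contains the algorithms of [7, 8] and their variants with computed step sizes, inertia, anchoring, restarts or adaptive penalties.

**Definition 2** A *$\mathsf J$-configuration* consists of a unit vector $\mu$ and a tuple $\varepsilon$ with

$$\langle\varepsilon_i,\mu-\varepsilon_i\rangle=0\qquad(1\le i\le m).\tag{2.3}$$

It is a *$\mathsf D$-configuration* if also

$$\langle\varepsilon_{i-1},\mu-\varepsilon_i\rangle\le0\qquad(2\le i\le m),\tag{2.4}$$

and a *$\mathsf G$-configuration* if

$$\langle\varepsilon_j,\mu-\varepsilon_i\rangle=0\qquad(1\le j\le i\le m).\tag{2.5}$$

Write $s_i=\langle\varepsilon_i,\mu\rangle=\|\varepsilon_i\|^2\in[0,1]$ and $\delta=\varepsilon-s\mu$. We define

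$$\kappa_{\mathsf S}(W)=\max\{\|\delta\|_W^2:\ (\mu,\varepsilon)\text{ is an }\mathsf S\text{-configuration}\}.$$

The Gram matrices of the $\mathsf S$-configurations form a compact convex set, on which the objective is continuous and concave. Taking $\varepsilon_i=0$ for $i<m$ and $s_m=1/2$ shows that $\kappa_{\mathsf S}(W)>0$.

## 3 A lower bound

The hard problem is a chain of copies of one configuration. The conditions in Definition 2 prevent a round from advancing by more than one copy.

**Theorem 1** *Let $\mathsf S\in\{\mathsf D,\mathsf G,\mathsf J\}$ and $t\ge1$. For every method of class $\mathsf S$ there is a problem in $\mathcal P(W,R)$ on which*

$$E_\rho(\hat x)\ge\frac{\sqrt{\kappa_{\mathsf S}(W)}\,R\rho}{\sqrt{t(t+1)}}.$$

*This problem has $\theta_i=0$, $A_i=I$, $b=0$, starting point zero, and polyhedral sets $\mathcal X_i$ in dimension $\ell=(2m+1)(t+1)$.*

*Proof* **The problem.** Take a maximizing configuration in $V=\mathbb R^{m+1}$. Put $\kappa=\kappa_{\mathsf S}(W)$ and $h=-W\delta$. Then

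$$\mathbf 1^Th=0,\qquad h_i\perp\mu,\qquad\|h\|_{W^\dagger}^2=\kappa,\qquad\langle h,\varepsilon\rangle=-\kappa.$$

Let $[v]_k$ denote $v$ placed in the $k$th factor of $V^{t+1}$. Define

$$v_{i,1}=[\varepsilon_i]_1,\qquad v_{i,k}=[\mu-\varepsilon_i]_{k-1}+[\varepsilon_i]_k\quad(2\le k\le t+1),$$

$$\xi_i=\gamma\sum_{k=1}^{t+1}[h_i]_k,\qquad\gamma=\frac R{\sqrt{\kappa(t+1)}}.$$

For fixed $i$, the vectors $v_{i,k}$ are mutually orthogonal by (2.3). Also $\langle\xi_i,v_{i,k}\rangle=0$ for $k\ge2$. Given a linear isometry $U:V^{t+1}\to\mathbb R^\ell$, let

$$\mathcal X_i=\{x:\ \langle x-U\xi_i,Uv_{i,k}\rangle\le0,\ k=1,\dots,t+1\}.$$

The tuple $(U\xi_i)_i$ is a solution and has $W^\dagger$-norm $R$. Every subproblem is the projection of a point $u$, its *center*, onto some $\mathcal X_i$. By orthogonality,

$$u-P_{\mathcal X_i}u=\sum_{l=1}^{t+1}\frac{\max\{0,\langle U^Tu-\xi_i,v_{i,l}\rangle\}}{\|v_{i,l}\|^2}\,Uv_{i,l},\tag{3.1}$$

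where a term with $v_{i,l}=0$ is omitted.

**The choice of $U$.** We define $U$ on increasing subspaces while the method runs. At each extension, the directions orthogonal to the old domain are mapped orthogonally to the old range and to all vectors submitted so far. The submitted vectors are $x_2,\dots,x_m,\lambda$ in class $\mathsf D$, the centers in the other classes, and finally the blocks of $\hat x$. There are at most $m(t+1)$ of them, so the dimension suffices. If $u$ is submitted when the domain is $V'$, then the final isometry satisfies $U^Tu\in V'$.

In round $k$ we answer using only the terms $l\le k$ of (3.1). We must check that these terms are already defined and that the others vanish for the final $U$.

In classes $\mathsf J$ and $\mathsf D$, extend $U$ from the first $k-1$ factors to the first $k$ after the inputs of round $k$ have been submitted. This defines the terms $l\le k$. In class $\mathsf J$, each $U^Tu_i$ lies in the first $k-1$ factors, so the other terms vanish.

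In class $\mathsf D$ the centers are

$$u_1=\lambda/\beta-\sum_{j\ge2}x_j,\qquad u_i=x_i+(u_{i-1}-\tilde x_{i-1})\quad(i\ge2).$$

The preceding argument covers $u_1$. For $i\ge2$, the vector $u_{i-1}-\tilde x_{i-1}$ is a nonnegative combination of the $Uv_{i-1,l}$ with $l\le k$. Hence the $k$th component of $U^Tu_i$ is $\eta\varepsilon_{i-1}$ for some $\eta\ge0$, and its later components are zero. By (2.4),

$$\langle U^Tu_i,v_{i,k+1}\rangle=\eta\langle\varepsilon_{i-1},\mu-\varepsilon_i\rangle\le0.$$

The inner products with later $v_{i,l}$ are zero, so all terms $l>k$ vanish.

In class $\mathsf G$, once the $i$th center of round $k$ has been submitted, extend $U$ to the sum of the first $k-1$ factors and $[\operatorname{span}(\varepsilon_1,\dots,\varepsilon_i)]_k$. This space contains $U^Tu_i$ and the $v_{i,l}$ with $l\le k$. By (2.5) it is orthogonal to those with $l>k$, as required.

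**The error.** Complete $U$ after $\hat x$ is submitted. Then every $U^T\hat x_i$ has last component zero. We may assume $\hat x\in\mathcal X$. Put $w=U\sum_{k\le t}[\mu]_k$, so that $\|w\|=\sqrt t$. Adding the inequalities that define $\mathcal X_i$ gives

$$\langle\hat x_i,w\rangle\le\gamma\langle h_i,\varepsilon_i\rangle.$$

Summing over $i$ yields $\|\sum_i\hat x_i\|\ge\gamma\kappa/\sqrt t$, which is the assertion. □

## 4 A prototype algorithm

### 4.1 A common form of the rounds

Let $N$ be a lower triangular matrix of order $m$ with positive diagonal. An *$N$-round* with input tuple $z$ produces $\tilde x\in\mathcal X$ and a tuple $\tilde\lambda$ such that, with $\tilde a=a(\tilde x)$,

$$\tilde a+N\tilde\lambda=z,\tag{4.1a}$$

$$\theta_i(x_i)-\theta_i(\tilde x_i)\ge\langle\tilde\lambda_i,a_i(x_i)-\tilde a_i\rangle\qquad\forall x_i\in\mathcal X_i,\ 1\le i\le m.\tag{4.1b}$$

Let $\Delta$ be the bidiagonal matrix with $1$ on the diagonal and $-1$ just below it. Its symmetric part is positive definite, because

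$$2y^T\Delta y=y_1^2+\sum_{i=2}^m(y_i-y_{i-1})^2+y_m^2.\tag{4.2}$$

**Lemma 1** *Every $N$-round can be performed as one round of class $\mathsf G$, and of class $\mathsf J$ if $N$ is diagonal. Every $\Delta$-round can be performed as one direct sweep with $\beta=1$.*

*Proof* For $i=1,\dots,m$, put $u_i=z_i-\sum_{j<i}N_{ij}\tilde\lambda_j$. Minimize $\theta_i(x_i)+\|a_i(x_i)-u_i\|^2/(2N_{ii})$ over $\mathcal X_i$ and set $\tilde\lambda_i=(u_i-\tilde a_i)/N_{ii}$. Then (4.1a) holds, and (4.1b) is the optimality condition.

For $N=\Delta$ we have $u_i=\zeta_i-\sum_{j<i}\tilde a_j$, where $\zeta_i=z_1+\dots+z_i$. The $i$th minimizer depends on $\zeta_i$ only through $A_i^T\zeta_i$. Set $\zeta_1'=\zeta_1$ and, for $i\ge2$,

$$x_i=(A_i^TA_i)^{-1}A_i^T(\zeta_i-\zeta_{i-1}'+b_i),\qquad\zeta_i'=\zeta_{i-1}'+a_i(x_i).$$

With $\lambda=\zeta_m'$ we get $\zeta_i'=\lambda-\sum_{j>i}a_j(x_j)$ and $A_i^T\zeta_i'=A_i^T\zeta_i$. Thus (1.2) with these inputs returns the required $\tilde x$, and $\tilde\lambda$ is obtained from (4.1a). □

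### 4.2 Algorithm

Fix $\kappa>0$. A *schedule* consists of positive vectors $c^k,p^k,q^k\in\mathbb R^m$ and matrices $N^k$ as above, for $k=1,\dots,t$. Put $T^0=0$ and

$$T^k=c^1+\dots+c^k,\qquad K^k=\operatorname{diag}(p^k)\,N^k\operatorname{diag}(q^k)^{-1}.$$

> **Prototype Algorithm.** Set the tuples $\tilde a^0,\tilde\lambda^0,\Lambda^0,y^0$ and the vectors $r^0,\nu^0$ to zero. For $k=1,\dots,t$ do the following.
>
> **[Step 1.]** Obtain $\tilde x^k,\tilde a^k,\tilde\lambda^k$ from an $N^k$-round whose input $z^k$ is given by
> $$p^kz^k=(p^k-c^k)\tilde a^{k-1}+K^k\big((q^k-\mathbf 1)\tilde\lambda^{k-1}+\mathbf 1\nu^{k-1}\big)-2c^k(Wy^{k-1}).$$
>
> **[Step 2.]** Compute
> $$\hat a^k=p^k\tilde a^k-(p^k-c^k)\tilde a^{k-1},\qquad\hat\lambda^k=q^k\tilde\lambda^k-(q^k-\mathbf 1)\tilde\lambda^{k-1},$$
> $$r^k=r^{k-1}+\mathbf 1^T\hat a^k,\qquad\Lambda^k=\Lambda^{k-1}+c^k\hat\lambda^k,$$
> $$\nu^k=-\frac{r^k+2(T^k)^TW\Lambda^k}{2(\kappa-\|T^k\|_W^2)},\qquad y^k=\Lambda^k-T^k\nu^k.$$
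>
> **[Output.]** Return $\bar x_i=\sum_k\omega_i^k\tilde x_i^k/T_i^t$, where $\omega^k=p^k-(p^{k+1}-c^{k+1})$ for $k<t$ and $\omega^t=p^t$.

For a matrix $K$ and $c,s\in\mathbb R^m$, define the quadratic form

$$F_\kappa[K,c,s](\varepsilon,\mu)=\kappa\|\mu\|^2+\langle\varepsilon-\mathbf 1\mu,K\varepsilon\rangle-\|c\varepsilon-s\mu\|_W^2.\tag{4.3}$$

It is nonnegative for vector arguments exactly when it is nonnegative on $\mathbb R^m\times\mathbb R$. It does not change if a multiple of $\mathbf 1$ is added to $s$.

> **Rate Condition.**
>
> (a) $p^1=c^1$ and $q^1=\mathbf 1$. For $k\ge2$,
> $$0\le p^k-c^k\le p^{k-1},\qquad0\le c^k(q^k-\mathbf 1)\le c^{k-1}q^{k-1}.$$
> (b) $\|T^k\|_W^2<\kappa$ for all $k$, and $T^t=T\mathbf 1$ for a scalar $T$.
>
> (c) $F_\kappa[K^k,c^k,T^k]$ is positive semidefinite for all $k$.

Running the algorithm *with penalty $\beta$* means applying it to the objective $\theta/\beta$. If every $N^k$ equals $\Delta$, Lemma 1 shows that it then uses only direct sweeps with the fixed penalty $\beta$.

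## 5 Worst-case convergence rate

### 5.1 The rate of the prototype algorithm

The next two lemmas assume the Rate Condition and $\beta=1$. The first shows that the extrapolated pairs $(\hat a^k,\hat\lambda^k)$ can replace the true ones in the usual ergodic estimate.

**Lemma 2** *We have $\bar x\in\mathcal X$, $r^t=T(A\bar x-b)$, and*

$$\sum_{k=1}^t\langle\hat a^k,\hat\lambda^k\rangle\ge T\big(\theta(\bar x)-\theta(x)\big)+\langle\Lambda^t,a(x)\rangle\qquad\forall x\in\mathcal X.$$

*Proof* Fix a block and suppress its index. Put $\pi^k=c^kq^k-c^{k+1}(q^{k+1}-1)$ for $k<t$ and $\pi^t=c^tq^t$. By (a) and (b), each of the sequences $\omega^k$ and $\pi^k$ is nonnegative and sums to $T$. Moreover,

$$\sum_k\hat a^k=\sum_k\omega^k\tilde a^k=Ta(\bar x),\qquad\Lambda^t=\sum_k\pi^k\tilde\lambda^k.$$

This gives the first two assertions.

Let $f_k=\theta(\tilde x^k)$ and $g_k=\langle\tilde\lambda^k,\tilde a^k\rangle-f_k$. For $k\ge2$, applying (4.1b) in rounds $k$ and $k-1$ gives

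$$\langle\tilde\lambda^k,\tilde a^k-\tilde a^{k-1}\rangle\ge f_k-f_{k-1},\qquad\langle\tilde a^k,\tilde\lambda^k-\tilde\lambda^{k-1}\rangle\ge g_k-g_{k-1},$$

$$\langle\tilde a^k-\tilde a^{k-1},\tilde\lambda^k-\tilde\lambda^{k-1}\rangle\ge0.$$

Write $\hat a^k=c^k\tilde a^k+(p^k-c^k)(\tilde a^k-\tilde a^{k-1})$ and $\hat\lambda^k=\tilde\lambda^k+(q^k-1)(\tilde\lambda^k-\tilde\lambda^{k-1})$. Expanding the product yields

$$\langle\hat a^k,\hat\lambda^k\rangle\ge c^k(f_k+g_k)+(p^k-c^k)(f_k-f_{k-1})+c^k(q^k-1)(g_k-g_{k-1}),$$

where the last two terms are absent for $k=1$. The right-hand sides sum to $\sum_k\omega^kf_k+\sum_k\pi^kg_k$. The first sum is at least $T\theta(\bar x)$ by convexity. For the second, (4.1b) gives $g_k\ge\langle\tilde\lambda^k,a(x)\rangle-\theta(x)$. Adding over the blocks completes the proof. □

**Lemma 3** *We have*

$$\sum_{k=1}^t\langle\hat a^k,\hat\lambda^k\rangle\le-\|\Lambda^t\|_W^2-\frac{\|r^t\|^2}{4\kappa}.$$

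*Proof* By (4.1a) and the choice of $z^k$,

$$\hat a^k+2c^k(Wy^{k-1})=-K^k(\hat\lambda^k-\mathbf 1\nu^{k-1}).\tag{5.1}$$

The definition of $\nu^k$ is equivalent to

$$r^k+2\kappa\nu^k=-2(T^k)^TWy^k,\tag{5.2}$$

which also holds for $k=0$. Define

$$\Phi_k=\|y^k\|_W^2-\kappa\|\nu^k\|^2-\langle r^k,\nu^k\rangle.$$

Fix $k\ge1$ and put $\varepsilon=\hat\lambda^k-\mathbf 1\nu^{k-1}$ and $\mu=\nu^k-\nu^{k-1}$. Then $d:=y^k-y^{k-1}=c^k\varepsilon-T^k\mu$. Using (5.2) at $k-1$, we obtain

$$\begin{aligned}\Phi_k-\Phi_{k-1}&=2\langle Wy^{k-1},d\rangle+\|d\|_W^2-\kappa\|\mu\|^2-\langle r^{k-1}+2\kappa\nu^{k-1},\mu\rangle-\langle\hat a^k,\mathbf 1\nu^k\rangle\\&=2\langle c^k(Wy^{k-1}),\varepsilon-\mathbf 1\mu\rangle+\|d\|_W^2-\kappa\|\mu\|^2-\langle\hat a^k,\mathbf 1\nu^k\rangle.\end{aligned}$$

Since $\hat\lambda^k-\mathbf 1\nu^k=\varepsilon-\mathbf 1\mu$, equation (5.1) and condition (c) give

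$$\langle\hat a^k,\hat\lambda^k\rangle+\Phi_k-\Phi_{k-1}=-F_\kappa[K^k,c^k,T^k](\varepsilon,\mu)\le0.$$

Sum over $k$ and use $\Phi_0=0$. Since $WT^t=0$, we have $\nu^t=-r^t/(2\kappa)$ and $\Phi_t=\|\Lambda^t\|_W^2+\|r^t\|^2/(4\kappa)$. □

**Theorem 2** *Under the Rate Condition, the prototype algorithm with penalty $\beta$ satisfies*

$$E_\rho(\bar x)\le\frac1T\Big(\frac{\beta R^2}4+\frac{\kappa\rho^2}\beta\Big)$$

*on $\mathcal P(W,R)$. For $\beta=2\sqrt\kappa\,\rho/R$ the bound is $\sqrt\kappa\,R\rho/T$.*

*Proof* For $\beta=1$, Lemmas 2 and 3 with $x=x^*$, together with (2.1), give

$$TE_\rho(\bar x)\le R\|\Lambda^t\|_W-\|\Lambda^t\|_W^2+\rho\|r^t\|-\frac{\|r^t\|^2}{4\kappa}\le\frac{R^2}4+\kappa\rho^2.$$

For general $\beta$, apply this to $\theta/\beta$ and $\rho/\beta$. □

### 5.2 Matching the lower bound

Let $N^\circ=\Delta$ in class $\mathsf D$ and $N^\circ=I$ in the other two classes. The coupling matrix of an optimal method consists of the Lagrange multipliers of the constraints in Definition 2.

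**Lemma 4** *Let $\kappa>\kappa_{\mathsf S}(W)$. There are $s\in\mathbb R^m$ with $\|s\|_W^2<\kappa$ and a lower triangular $K$ with positive diagonal such that $F_\kappa[K,\mathbf 1,s]$ is positive definite. In class $\mathsf J$ the matrix $K$ is diagonal. In class $\mathsf D$ it is bidiagonal with negative subdiagonal entries.*

*Proof* Write $\kappa_0=\kappa_{\mathsf S}(W)$. For a configuration, $\|\varepsilon-s\mu\|_W^2$ is minimized over $s\in[0,1]^m$ at $s_i=\langle\varepsilon_i,\mu\rangle$. This function is linear in the Gram matrix and convex in $s$, and both range over compact convex sets. By the minimax theorem there is a fixed $s$ for which its maximum over all $\mathsf S$-configurations is $\kappa_0$.

That maximization is a semidefinite program with affine constraints. It has a positive definite feasible point: take $\varepsilon_i=(e_1+\dots+e_i)/\sqrt{m+1}$ and $\mu=(e_1+\dots+e_{m+1})/\sqrt{m+1}$, with orthonormal $e_j$. A convex program with finite value, affine constraints and a feasible point in the relative interior of its domain has Lagrange multipliers [14, Theorem 28.2]. Hence there are a scalar $\chi$ and a matrix $K'$ such that

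$$\|\varepsilon-s\mu\|_W^2+\chi(1-\|\mu\|^2)-\langle\varepsilon-\mathbf 1\mu,K'\varepsilon\rangle\le\kappa_0\qquad\text{for all }\varepsilon,\mu.$$

The entry $K'_{ij}$ vanishes unless $\langle\varepsilon_j,\mu-\varepsilon_i\rangle$ is constrained, and $K'_{i,i-1}\le0$ in class $\mathsf D$. Zero arguments give $\chi\le\kappa_0$. Homogeneity then shows that $F_{\kappa_0}[K',\mathbf 1,s]$ is positive semidefinite.

The form $m\|\mu\|^2+\langle\varepsilon-\mathbf 1\mu,N^\circ\varepsilon\rangle$ is positive definite. For $N^\circ=I$ this is immediate, and for $N^\circ=\Delta$ it follows from (4.2) and $\mathbf 1^T\Delta\varepsilon=\varepsilon_m$. Thus

$$K=K'+\frac{\kappa-\kappa_0}mN^\circ$$

makes $F_\kappa[K,\mathbf 1,s]$ positive definite and has the required pattern. The diagonal entries of this form show that $K_{ii}>0$ and $\|s\|_W^2<\kappa$. □

**Theorem 3** *Let $\mathsf S\in\{\mathsf D,\mathsf G,\mathsf J\}$ and $\kappa>\kappa_{\mathsf S}(W)$. There is $t_0$, depending only on $\mathsf S$, $W$ and $\kappa$, such that for every $t>t_0$ the prototype algorithm has a schedule in class $\mathsf S$ that guarantees $E_\rho(\bar x)\le\sqrt\kappa\,R\rho/(t-t_0)$ on $\mathcal P(W,R)$. Consequently,*

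$$\lim_{t\to\infty}t\,e_t^{\mathsf S}(W)=\sqrt{\kappa_{\mathsf S}(W)}\,R\rho.$$

*Proof* Take $K$ and $s$ from Lemma 4. We first write $K=\operatorname{diag}(p)N\operatorname{diag}(q)^{-1}$ with $p,q\ge\mathbf 1$. In classes $\mathsf G$ and $\mathsf J$, take $N=K$ and $p=q=\mathbf 1$. In class $\mathsf D$, take $N=\Delta$ and define

$$q_1=1,\qquad p_1=K_{11},\qquad p_i=-K_{i,i-1}q_{i-1},\qquad q_i=p_i/K_{ii}\quad(i\ge2).$$

These numbers are positive. Multiply them all by one large factor to obtain $p,q\ge\mathbf 1$.

Choose $L>0$ so large that the vectors $\sigma^\pm=L\mathbf 1\pm s$ are positive, $\sigma^+\ge p$, $\sigma^+\ge q$, and both matrices $\operatorname{diag}(\sigma^\pm)N^\circ$ have positive definite symmetric part. For an integer $n$ and $t>2n$, use the following schedule.

| Rounds | $c^k$ | $p^k$ | $q^k$ | $N^k$ |
|---|---|---|---|---|
| $1\le k\le n$ | $\sigma^+/n$ | $k\sigma^+/n$ | $k\mathbf 1$ | $N^\circ$ |
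| $n<k\le t-n$ | $\mathbf 1$ | $p$ | $q$ | $N$ |
| $t-n<k\le t$ | $\sigma^-/n$ | $\sigma^-/n$ | $\mathbf 1$ | $N^\circ$ |

Condition (a) holds by construction. Modulo multiples of $\mathbf 1$ we have $T^k=\phi_ks$, where $\phi_k\in[0,1]$, $\phi_k=1$ in the middle phase, and $\phi_t=0$. This gives (b) with $T=t-2n+2L$. It also gives (c) in the middle phase.

In the other two phases, $K^k=\operatorname{diag}(\sigma^\pm)N^\circ/n$. Substitute $\varepsilon=\sqrt n\,\xi$ in (4.3). The resulting form differs from

$$(\kappa-\phi_k^2\|s\|_W^2)\|\mu\|^2+\langle\xi,\operatorname{diag}(\sigma^\pm)N^\circ\xi\rangle$$

by a form with coefficients $O(n^{-1/2})$, uniformly in $\phi_k\in[0,1]$. The displayed form is uniformly positive definite. So (c) holds for some $n$ independent of $t$.

Theorem 2 now gives the bound with $t_0=2n$. The limit follows by letting $\kappa\downarrow\kappa_{\mathsf S}(W)$ and using Theorem 1. □

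*Remark 1* The same leading constant is attainable if the output must be the last predictor. Perform one more direct sweep from $(\bar x_2,\dots,\bar x_m)$, with penalty $\beta'$ and $\lambda=\beta'(A\bar x-b)$. This sweep is blockwise minimization of $\theta(x)+\frac{\beta'}2\|Ax-A\bar x\|^2$ starting at $\bar x$. Its output therefore satisfies $E_\rho(\tilde x)\le E_\rho(\bar x)+\rho^2/(2\beta')$, and $\beta'=t^2$ suffices.

## 6 Explicit constants and an algorithm for three blocks

For every configuration, (2.3) gives

$$\|\delta_i-\delta_j\|^2=\|\varepsilon_i-\varepsilon_j\|^2-(s_i-s_j)^2,\tag{6.1}$$

and shows that (2.4) is equivalent to

$$\|\varepsilon_i-\varepsilon_{i-1}\|^2\le s_i-s_{i-1}.\tag{6.2}$$

### 6.1 Three blocks

**Theorem 4** *Let $m=3$ and $\|y\|_W^2=\sum_{i<j}w_{ij}\|y_i-y_j\|^2$ with $w_{ij}\ge0$. Then $\kappa_{\mathsf D}(W)$ is the maximum of*

$$w_{12}\sin^2\varphi\cos^2\varphi+w_{23}\sin^2\psi\cos^2\psi+w_{13}\big[\sin^2(\varphi+\psi)-(\sin^2\varphi+\sin^2\psi)^2\big]\tag{6.3}$$

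*over $\varphi,\psi\ge0$ with $\varphi+\psi\le\pi/2$. In particular, $\kappa_{\mathsf D}(\Pi)=3/10$.*

*Proof* Condition (2.3) says that the vectors $n_i=2\varepsilon_i-\mu$ have unit length. Let $2\varphi$ be the angle between $n_1$ and $n_2$, and $2\psi$ the angle between $n_2$ and $n_3$. Then $\|\varepsilon_2-\varepsilon_1\|=\sin\varphi$ and $\|\varepsilon_3-\varepsilon_2\|=\sin\psi$. By (6.2),

$$\sin^2\varphi\le s_2-s_1,\qquad\sin^2\psi\le s_3-s_2.$$

Since $s_3-s_1\le1$, this forces $\varphi+\psi\le\pi/2$. The triangle inequality on the sphere gives $\|\varepsilon_3-\varepsilon_1\|\le\sin(\varphi+\psi)$. By (6.1), the objective is at most (6.3).

Conversely, suppose $0<\varphi+\psi\le\pi/2$. Take

$$n_1=(\cos2\varphi,-\sin2\varphi,0),\qquad n_2=(1,0,0),\qquad n_3=(\cos2\psi,\sin2\psi,0),$$

$$\mu=\frac{\big(\sin(\varphi-\psi),\ 2\sin\varphi\sin\psi,\ 2\sqrt{\sin\varphi\sin\psi\cos(\varphi+\psi)}\big)}{\sin(\varphi+\psi)}.$$

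Then $\|\mu\|=1$. The vectors $\varepsilon_i=(n_i+\mu)/2$ satisfy $s_2-s_1=\sin^2\varphi$ and $s_3-s_2=\sin^2\psi$. They form a $\mathsf D$-configuration with value (6.3).

For $W=\Pi$ all weights equal $1/3$. Put $S=\sin^2\varphi+\sin^2\psi$. The Cauchy–Schwarz inequality gives $\sin^4\varphi+\sin^4\psi\ge S^2/2$ and $\sin^2(\varphi+\psi)\le S(2-S)$. So (6.3) is at most $S-5S^2/6\le3/10$. Equality holds at $\sin^2\varphi=\sin^2\psi=3/10$. □

Taking $(w_{12},w_{23},w_{13})=(1,1-\tau,\tau)$ gives the sharp constant for each metric (2.2). The bracket in (6.3) is at most $2S-2S^2\le1/2$. Hence this constant is at most $\sqrt{2+\tau}/2$, with equality at $\tau=0$, whereas the constant $1/\alpha$ of [8] exceeds $1$.

For equal weights, three special rounds suffice in the schedule.

> **A three-block algorithm.** Let $t\ge3$, $W=\Pi$, $\kappa=3/10$ and $N^k=\Delta$. Run the prototype algorithm with
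>
> - $c^k=(\frac7{20},\frac12,\frac{13}{20})$, $p^k=kc^k$, $q^k=k\mathbf 1$ for $k=1,2$;
> - $c^k=\mathbf 1$, $p^k=(1,\frac65,\frac{18}{11})$, $q^k=(1,\frac{15}{11},\frac{18}{11})$ for $3\le k<t$;
> - $c^t=p^t=(\frac45,\frac12,\frac15)$, $q^t=\mathbf 1$.

**Theorem 5** *For $m=3$ and $t\ge3$,*

$$\sqrt{\frac3{10}}\,\frac{R\rho}{\sqrt{t(t+1)}}\le e_t^{\mathsf D}(\Pi)\le\sqrt{\frac3{10}}\,\frac{R\rho}{t-3/2}.$$

*The algorithm above, with $\beta=\sqrt{6/5}\,\rho/R$, guarantees the upper bound.*

*Proof* The lower bound follows from Theorems 1 and 4. For the upper bound we verify the Rate Condition. Part (a) follows from the listed numbers. We have $\Pi T^k=\phi_k(-\frac3{10},0,\frac3{10})$, with $\phi_1=\frac12$, $\phi_t=0$ and $\phi_k=1$ otherwise. Thus $\|T^k\|_\Pi^2\le9/50<\kappa$, and (b) holds with $T=t-3/2$.

For $3\le k<t$, direct expansion gives

$$K^k=\begin{pmatrix}1&0&0\\-\frac65&\frac{22}{25}&0\\0&-\frac65&1\end{pmatrix},\qquad F_\kappa[K^k,\mathbf 1,T^k]=\frac1{75}\|5\varepsilon_1-4\varepsilon_2+5\varepsilon_3-3\mu\|^2.$$

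For $k=1,2,t$ we have $K^k=\operatorname{diag}(c^k)\Delta$. In the variables $(\varepsilon_1,\varepsilon_2,\varepsilon_3,\mu)$, the matrices of the three forms are, respectively,

$$\frac1{1200}\begin{pmatrix}322&-230&91&27\\-230&400&-260&90\\91&-260&442&-273\\27&90&-273&306\end{pmatrix},\qquad\frac1{1200}\begin{pmatrix}322&-230&91&-36\\-230&400&-260&90\\91&-260&442&-156\\-36&90&-156&144\end{pmatrix},$$

$$\frac1{300}\begin{pmatrix}112&-35&16&-45\\-35&100&-20&-45\\16&-20&52&-30\\-45&-45&-30&90\end{pmatrix}.$$

Gaussian elimination on the three integer matrices gives pivots whose integer parts are $(322,235,254,111)$, $(322,235,254,88)$ and $(112,89,47,8)$. All three matrices are therefore positive definite, and Theorem 2 applies. □

*Remark 2* This guarantee cannot be obtained from [8, Theorem 4] by choosing another correction matrix. Let $A_2=A_3=I$, and let $Q$ be the matrix (3.8) of [8]. The Convergence Condition there requires $Q^T+Q\succ\alpha Q^TH^{-1}Q$, so $H/\alpha\succ(Q^{-1}+Q^{-T})^{-1}$. At a displacement $v-v^0=(0,d,\lambda)$, the quadratic form of the last matrix is

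$$\beta\|d\|^2-\langle d,\lambda\rangle+\frac3{4\beta}\|\lambda\|^2.$$

The class $\mathcal P(\Pi,R)$ allows $\|d\|=R/\sqrt2$. Take $\lambda$ opposite to $d$ with norm $\rho$. Then the bound $\|v-v^0\|_H^2/(2\alpha t)$ is at least

$$\frac{1+\sqrt3}{2\sqrt2}\,\frac{R\rho}t>0.96\,\frac{R\rho}t$$

for every $\beta$. This is a comparison of guarantees, and says nothing about a particular instance.

### 6.2 The cost of preserving the direct sweep

**Theorem 6** *For every $m\ge2$,*

$$\kappa_{\mathsf G}(\Pi)=\frac{m^2-1}{12m},\qquad\kappa_{\mathsf J}(\Pi)=\frac m4.$$

*For $m\ge20$,*

$$\frac m4-\frac{11}m\le\kappa_{\mathsf D}(\Pi)\le\frac m4.$$

*Proof* In a $\mathsf G$-configuration, $\|\varepsilon_i-\varepsilon_j\|^2=s_i-s_j$ for $j<i$. Put $\sigma_i=i/m$. By (6.1),

$$\|\delta\|_\Pi^2=\frac1m\sum_{j<i}\big[(s_i-s_j)-(s_i-s_j)^2\big]=2\sigma^T\Pi s-s^T\Pi s\le\sigma^T\Pi\sigma=\frac{m^2-1}{12m}.$$

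Equality holds for $\varepsilon_i=(e_1+\dots+e_i)/\sqrt m$ and $\mu=\varepsilon_m$.

In any configuration, $\|\delta\|_\Pi^2\le\sum_is_i(1-s_i)\le m/4$. In class $\mathsf J$, equality holds when all $s_i=1/2$ and the $\delta_i$ are equally spaced on a circle of radius $1/2$ orthogonal to $\mu$.

For class $\mathsf D$ we stretch this circle into a slowly rising spiral. Let $m\ge20$ and put

$$d=\frac{21}{m^2},\qquad h_i=d\Big(i-\frac{m+1}2\Big),\qquad\varrho_i=\sqrt{1-h_i^2},$$

$$\mu=(1,0,0),\qquad\varepsilon_i=\frac12\Big(1+h_i,\ \varrho_i\cos\frac{2\pi i}m,\ \varrho_i\sin\frac{2\pi i}m\Big).$$

Condition (2.3) holds. Since $|h_i|<1/\sqrt2$, we have $|\varrho_i-\varrho_{i-1}|\le d$. Therefore

$$4\|\varepsilon_i-\varepsilon_{i-1}\|^2\le2d^2+\frac{4\pi^2}{m^2}\le\frac{42}{m^2}=4(s_i-s_{i-1}),$$

which is (6.2).

Put $\eta=\sum_ih_i^2\le147/(4m)$. The unit vectors at the angles $2\pi i/m$ sum to zero, so $\|\sum_i\delta_i\|\le\frac12\sum_i(1-\varrho_i)\le\eta/2$. Hence

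$$\|\delta\|_\Pi^2\ge\frac{m-\eta}4-\frac{\eta^2}{4m}\ge\frac m4-\frac{11}m.\qquad\square$$

By Theorems 3, 4 and 6, for three blocks

$$\lim_{t\to\infty}\frac{e_t^{\mathsf D}(\Pi)}{e_t^{\mathsf G}(\Pi)}=\sqrt{\frac{27}{20}},$$

and for many blocks

$$\lim_{m\to\infty}\lim_{t\to\infty}\frac{e_t^{\mathsf D}(\Pi)}{e_t^{\mathsf G}(\Pi)}=\sqrt3,\qquad\lim_{m\to\infty}\lim_{t\to\infty}\frac{e_t^{\mathsf D}(\Pi)}{e_t^{\mathsf J}(\Pi)}=1.$$

The proof of Theorem 1 shows where the loss occurs. Within a direct sweep, block $i$ learns about the earlier blocks only through the single vector $u_{i-1}-\tilde x_{i-1}$. A correction acts after the sweep is over, so it cannot supply the remaining information in time.

## 7 Conclusions

We have determined the sharp leading constant in the $O(1/t)$ bound on the penalized objective error, over all deterministic methods that preserve the direct extension of ADMM. For three equally weighted blocks it is $\sqrt{3/10}$. It is attained with a fixed penalty and a linear correction that stores a bounded number of vectors. Nonlinear corrections, adaptive penalties and longer memory cannot lower it, while a different linking of the same three subproblems does.

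The results concern a fixed block order and dimensions that may grow with $t$. They do not cover randomized methods or give the sharp constant for KKT residuals. The upper bounds apply to the returned point, and we have not proved that the internal iterates of the optimal algorithms converge.
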